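# Diagonal transformations of a multivariate normal approximately preserve conditional independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonlinear function is applied to each coordinate of a weakly coupled normal vector, the precision matrix remains approximately sparse. If the functions are not invertible, this does not show that the new variables are approximately conditionally independent. We prove that they are, for arbitrary measurable functions. If the normal precision is within $\delta$ of the identity in operator norm, the conditional mutual information at graph distance $r$ is of order at most $\delta^{2r}$, up to logarithms, on every graph and in every dimension. For attractive models on two-dimensional graphs, it decays exponentially at every coupling strength. Examples on chains, trees and grids show the limits of these results.

## 1. Introduction

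The zeros of the precision matrix of a normal vector $X$ describe its conditional independence properties. A diagonal transformation $Y_j=f_j(X_j)$ keeps these properties when every $f_j$ is injective [10]. Morrison, Baptista and Basor [11] showed that the precision matrix of $Y$ also keeps its zeros approximately. They assume a common smooth odd function and a $d\times d$ precision $I+B$, with $\|B\|$ small and $d\|B\|$ bounded. Shah, Lladser and Morrison [13] allow unequal smooth functions in fixed dimension, and threshold the precision of $Y$ to estimate a conditional independence graph.

The functions in these papers need not be injective; the running example of [11] is $\sin x$. Conditional independence can then be lost [5], because conditioning on $Y_j$ leaves $X_j$ partly unknown. Estimates on the precision matrix do not measure this loss. Thus the question behind both papers remains: is $Y$ approximately Markov with respect to the graph of $X$?

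In this paper we establish the following for arbitrary measurable $f_j$.

1. If $\|B\|\le\delta\le1/2$, the conditional mutual information between one variable and all variables at distance at least $r$ is at most $[C\delta r^4\log^3(1/\delta)]^{2r}$. Here $C$ is absolute, so nothing is assumed about dimension, degrees or signs. The power of $\delta$ is optimal.
2. If the model is attractive and its graph has quadratic volume growth, conditional dependence decays exponentially for every $\|B\|<1$. This is the whole range in which the model exists.
3. Neither hypothesis in (2) can be dropped. In particular, squaring can create almost a full bit of conditional dependence between arbitrarily distant variables whose precision entries are exponentially small.

The closest earlier results concern hidden Markov random fields. Külske and Opoku [9] prove locality of transformed Gibbs measures under a Dobrushin condition. Zhang and Gopalakrishnan [16] prove exponential decay of conditional mutual information at high temperature, for bounded interactions and bounded degree; see [7] for quantum states. Such conditions control absolute row sums of the interaction, which can exceed its operator norm by a factor of order $\sqrt d$. Our interactions are also unbounded. For example, given all the $X_j^2$, the signs form an Ising model with couplings $-B_{jk}|X_jX_k|$. Rebeschini and van Handel [12] exhibit phase transitions caused by conditioning, and prove qualitative conditional mixing for certain monotone fields.

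The rest of the paper proceeds as follows. Section 2 sets up the problem and treats a single transformed variable. Sections 3 and 4 prove (1) and (2). Section 5 gives the examples, and Section 6 concludes.

## 2. Information after transformation

### 2.1. Conditional dependence

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, scaled so that $\Sigma^{-1}=I+B$ with $B_{jj}=0$. Assume $\|B\|\le\delta<1$ and put $\chi=1/(1-\delta)$, so that $\|\Sigma\|\le\chi$. The graph $G$ has an edge $jk$ when $B_{jk}\ne0$. Let $Y_j=f_j(X_j)$ for Borel functions $f_j$. Constants $C,c>0$ are absolute unless stated otherwise.

For disjoint vertex sets $A,F,S$, let $P$ be the law of $(Y_A,Y_F,Y_S)$. Let $P^\perp$ be the law obtained by drawing $Y_A$ and $Y_F$ independently given $Y_S$. We use
$$I(Y_A;Y_F\mid Y_S)=\mathrm{KL}(P\|P^\perp),\qquad \beta(Y_A;Y_F\mid Y_S)=d_{\rm TV}(P,P^\perp).$$
Both vanish exactly under conditional independence, and $I\ge2\beta^2$ by Pinsker's inequality.

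Suppose $\operatorname{dist}(A,F)\ge r\ge1$. Data processing and the chain rule give
$$I(Y_A;Y_F\mid Y_S)\le\sum_{i\in A}I\big(X_i;X_F\mid Y_S,(X_j)_{j\in A,\,j<i}\big).$$
Identity and constant functions are allowed, so it suffices to bound
$$\mathcal I=I(X_i;X_F\mid Y_T),\qquad T=\{1,\dots,d\}\setminus(F\cup\{i\}),\quad \operatorname{dist}(i,F)\ge r,\tag{1}$$
uniformly over the $f_j$. We always have $\mathcal I\le I(X_i;X_{-i})=\frac12\log\Sigma_{ii}\le\frac12\log\chi$.

### 2.2. A single transformed variable

The likelihood of a transformed variable can be far from log-concave. We first show that discarding very little information makes it regular. Quantizing an output by its likelihoods is familiar from coding theory [15].

**Lemma 2.1.** *Let $f$ be Borel, $\ell\ge1$ and $v=C\ell^3$. Let $Y=f(z+N)$ with $N$ standard normal. There is a randomized function $\widetilde Y\in[0,1]$ of $Y$, chosen without reference to $z$, whose density $q(y|z)$ is smooth and positive and satisfies:*

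*(a) $|\partial_z^k\log q|\le v-1$ for $k=1,2,3$ and all $y,z$.*

*(b) $\partial_z\log q$ and $\partial_z^2\log q$ are $e^v$-Lipschitz in $y$. The quantile function $\tau(z,u)$ of $q(\cdot|z)$ is $e^v$-Lipschitz in $z$.*

*(c) $\mathbb E_z\big(\mathbb E_z[N|Y]-\mathbb E_z[N|\widetilde Y]\big)^2\le e^{-\ell}$ for $|z|\le1$.*

*Proof.* Put $\eta=ce^{-2\ell}$. With $h_k$ the orthonormal Hermite polynomials, the likelihood ratio of $Y$ relative to $z=0$ is
$$p(z)=\mathbb E_0[e^{zN-z^2/2}\mid Y]=\sum_{k\ge0}c_k(Y)\frac{z^k}{\sqrt{k!}},\qquad c_k=\mathbb E_0[h_k(N)\mid Y].$$
For $k\le\lceil\log_2(1/\eta)\rceil$, clip $c_k$ to $[-1/\eta,1/\eta]$ and round it to a multiple of $\eta$. Since $\mathbb E_0c_k^2\le1$, the $L^1$ error is at most $2\eta$. The resulting vector $Q=Q(Y)$ takes $n\le e^{C\ell^2}$ values. It determines a polynomial $\hat p$ with
$$\mathbb E_0|p(z)-\hat p(z)|+\mathbb E_0|p'(z)-\hat p'(z)|\le C\eta\qquad(|z|\le1).$$

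Fix such a $z$, and let $s=\mathbb E_z[N|Y]=p'/p$. For any bounded $g(Y)$,
$$\mathbb E_z(s-g)^2=\mathbb E_zs^2-\mathbb E_0[2gp'-g^2p].$$
If $g$ is $s$ clipped to $[-R,R]$, this is at most $\mathbb E_zs^4/R^2\le3/R^2$. If instead $g=g(Q)$ maximizes $2g\hat p'-g^2\hat p$ over $[-R,R]$, it is therefore at most $3/R^2+CR^2\eta$. Take $R=\eta^{-1/4}$, so this error is at most $C\sqrt\eta$.

Divide $[0,1]$ into $n$ equal intervals. With probability $1-\eta$, draw $\widetilde Y$ from a smooth bump on interval number $Q$. Otherwise draw it uniformly. Then $Q$ can be read from $\widetilde Y$ with error probability at most $\eta$. Hence some function of $\widetilde Y$ estimates $s$ with mean square error at most $C\sqrt\eta\le e^{-\ell}$. The best such estimate is $\mathbb E_z[N|\widetilde Y]$, which proves (c).

The density of $\widetilde Y$ given $Q$ lies in $[\eta,Cn]$ and has derivative at most $Cn^2$. So the law of $N$ given $\widetilde Y$ has density at most $e^{C\ell^2}$ relative to the standard normal. Its $k$th absolute moment is thus at most $(C\ell)^k$ for $k\le3$. The derivatives in (a) are its mean, its variance minus one, and its third cumulant. This proves (a).

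Finally, (b) follows from $q\ge\eta$, the bounds $|\partial_z^kq|+|\partial_y\partial_z^kq|\le Cn^2$ for $k\le2$, and $|\partial_z\mathbb P_z(\widetilde Y\le y)|\le1$. ∎

## 3. Weak coupling on an arbitrary graph

Applying Lemma 2.1 at every vertex loses a little information $d$ times. The following matrix inequality lets us add these losses without a factor $d$. The supremum is taken separately for each coordinate.

**Lemma 3.1.** *Let $M$ be a square matrix, $u$ a vector, and $V_1,\dots,V_n$ diagonal matrices of norm at most $v$. Then*
$$\sum_j\sup\big|(MV_1'\cdots MV_n'u)_j\big|^2\le\big(\|M\|(v+\kappa)\big)^{2n}|u|^2,$$
*where the supremum is over diagonal $V_m'$ with $\|V_m'-V_m\|_{\rm HS}\le\kappa$.*

*Proof.* Expand the product in the differences $V_m'-V_m$. A term with $s$ differences has the form $G_0\Delta_1G_1\cdots\Delta_sG_su$. The $G_m$ are fixed, and $\prod_m\|G_m\|\le\|M\|^nv^{n-s}$. By Cauchy–Schwarz, the square of the $j$th coordinate of this term is at most
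$$\kappa^{2s}\sum_{l_1,\dots,l_s}(G_0)_{jl_1}^2\cdots(G_{s-1})_{l_{s-1}l_s}^2(G_su)_{l_s}^2 .$$
This bound does not depend on the $\Delta_m$. Summing over $j,l_1,\dots,l_s$ in that order gives at most $\kappa^{2s}\prod_m\|G_m\|^2|u|^2$. The triangle inequality in $\ell^2$ and the binomial theorem finish the proof. ∎

**Theorem 3.2.** *Suppose $\|B\|\le\delta\le1/2$. For all $d$, all Borel $f_j$, and all disjoint $A,F,S$ with $\operatorname{dist}(A,F)\ge r\ge1$,*
$$I(Y_A;Y_F\mid Y_S)\le|A|\,\big[C\delta\,r^4\log^3(1/\delta)\big]^{2r}.$$

We pass to a log-concave auxiliary field, as Bauerschmidt and Bodineau do for bounded spins [3], and use the covariance representation of Helffer and Sjöstrand [6].

*Proof.* We bound (1). Let $\ell=2r\log(1/\delta)$, and take $v=C\ell^3\ge10$ from Lemma 2.1. We may assume $\delta vr\le c_0$ for a small absolute $c_0$. Otherwise the claim follows from $\mathcal I\le\frac12\log2$.

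**Step 1: the auxiliary field.** Multiply $X$ by $\sqrt{1+2\delta}$ and absorb this factor into the $f_j$. The precision becomes $I-M$, where $M=(2\delta I-B)/(1+2\delta)$ is positive definite and $\|M\|\le3\delta$. We can write
$$X=Z+N,\qquad N\sim\mathcal N(0,I),\quad Z\sim\mathcal N(0,\Sigma_Z),\quad \Sigma_Z^{-1}=M^{-1}-I,$$
with $Z$ and $N$ independent. The spectrum of $\Sigma_Z$ lies in $[\delta/2,6\delta]$.

Apply Lemma 2.1 independently at each $j\in T$ to obtain $\widetilde Y$. Put $O=(Y_T,X_F)$. Then
$$\mathcal I=I(X_i;X_F\mid Y_T,\widetilde Y)\le I(X_i;O\mid\widetilde Y).$$
Given $\widetilde Y=y$ and $X_i=x$, the density of $Z$ is proportional to
$$\exp\Big(-\tfrac12z^TM^{-1}z+\sum_j\Lambda_j(z_j)\Big).\tag{2}$$
Here $\Lambda_j(z)=z^2/2+\log q_j(y_j|z)$ on $T$, $\Lambda_j(z)=z^2/2$ on $F$, and $\Lambda_i(z)=xz$. We have $0\le\Lambda_j''\le v$ and $|\Lambda_j'''|\le v$.

Given only $\widetilde Y$, formula (2) holds with $\Lambda_i(z)=z^2/2$. The negative log density of $(Z,N_i)$ then has Hessian at least $I$. The Bakry–Émery theorem [2] says that such a law $\mu$ satisfies $\mathrm{KL}(\nu\|\mu)\le\frac12\int|\nabla\log(d\nu/d\mu)|^2d\nu$ for every $\nu$. The law of $X_i=Z_i+N_i$ given $\widetilde Y$ therefore satisfies the same inequality with constant $1$.

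Since $N_i$ is independent of $(Z,O,\widetilde Y)$, we have $\partial_x\log p(x|\cdot)=\mathbb E[Z_i|X_i=x,\cdot]-x$ under conditioning on either $\widetilde Y$ or $(\widetilde Y,O)$. Consequently
$$\mathcal I\le\mathbb Eh^2,\qquad h=\mathbb E[Z_i\mid X_i,\widetilde Y,O]-\mathbb E[Z_i\mid X_i,\widetilde Y].\tag{3}$$

**Step 2: a series for $h$.** Condition on $(X_i,\widetilde Y)$. The diffusion
$$dZ(t)=\big(-Z(t)+M\Lambda'(Z(t))\big)dt+\sqrt{2M}\,dW_t,\qquad Z(0)=Z,\tag{4}$$
is reversible for (2), with Dirichlet form $\mathbb E[\nabla g\cdot M\nabla g]$. Here $\Lambda'$ acts coordinatewise. If $P_t$ is its semigroup and $H$ is bounded with bounded gradient, then
$$\operatorname{Cov}(Z_i,H(Z))=\int_0^\infty\mathbb E[M\nabla P_tz_i\cdot\nabla H]\,dt.$$
The Jacobian of the flow solves $\dot J_t=(-I+MV_t)J_t$, where $V_t=\operatorname{diag}(\Lambda_j''(Z_j(t)))$. Expand $J_t$ in iterated integrals and integrate over $t$. The series converges because $3\delta v\le1/2$, and it gives
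$$\operatorname{Cov}(Z_i,H(Z))=\sum_{k\ge1}\mathbb E[w^k\cdot\nabla H(Z)],\qquad w^k=MV_{t_1}\cdots MV_{t_{k-1}}Me_i.\tag{5}$$
Here $t_1<t_2<\cdots$ are the points of an independent Poisson process of rate one.

Take $H(Z)=\mathbb E[g(O)|Z,\widetilde Y]$ with $g$ bounded. Given $(Z,\widetilde Y)$, the $X_j$ with $j\ne i$ are independent, each in an exponential family with natural parameter $Z_j$. Thus $\partial_jH=\mathbb E[g\sigma_j|Z,\widetilde Y]$, where $\sigma_i=0$, $\sigma_j=N_j$ on $F$, and
$$\sigma_j=\mathbb E[N_j|Z_j,Y_j]-\mathbb E[N_j|Z_j,\widetilde Y_j]\qquad(j\in T).$$
Given $(Z,\widetilde Y,X_i)$, the $\sigma_j$ are independent and centered. Their variances $\gamma_j=\gamma_j(Z_j,\widetilde Y_j)$ satisfy
$$\gamma_j\le\Lambda_j''(Z_j)\le v,\qquad \mathbb E[\gamma_j|Z]\le e^{-\ell}\ \text{ if } j\in T,\ |Z_j|\le1.\tag{6}$$
Since $g$ is arbitrary, (5) shows that $h$ is the conditional expectation of $\sum_kw^k\cdot\sigma$ given $(X_i,\widetilde Y,O)$. By (3),
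$$\sqrt{\mathcal I}\le\sum_{k\ge1}\Big(\mathbb E\sum_j(w_j^k)^2\gamma_j\Big)^{1/2}.\tag{7}$$
The terms with $k\ge r$ sum to at most $2(3\delta v)^r$. For $k<r$, the vector $w^k$ vanishes on $F$, since each factor $M$ enlarges the support by one step in $G$. It remains to treat $k<r$ and $j\in T$.

We will compare two solutions of (4) driven by the same Brownian motion. Suppose they start at $z,z'$, and their vector fields $\Lambda'$ differ everywhere by at most $b$ in Euclidean norm. Variation of constants and $3\delta v\le1/2$ give
$$\sup_t|Z(t)-Z'(t)|\le2|z-z'|+6\delta b.\tag{8}$$

**Step 3: coordinates with $|Z_j|\le1$.** Change only the value of $\widetilde Y_j$. By Lemma 2.1(a) we can take $b=2v$ in (8), so the path moves by at most $2$. Each $V_t$ then changes by at most $3v$ in Hilbert–Schmidt norm. Lemma 3.1 gives
$$\sum_{j\in T}\sup_{y_j}(w_j^k)^2\le(12\delta v)^{2k}.$$
Given $Z$, the $j$th supremum is independent of $\widetilde Y_j$. So (6) yields
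$$\sum_{j\in T}\mathbb E\big[(w_j^k)^2\gamma_j;\ |Z_j|\le1\big]\le e^{-\ell}(12\delta v)^{2k}.\tag{9}$$

**Step 4: coordinates with $|Z_j|>1$.** Realize $\widetilde Y_l=\tau_l(Z_l,U_l)$ with independent uniform $U_l$. Fix $U$, $N_i$, the Brownian motion and the Poisson points. Then $w^k$ is a function of $Z$ alone. If $Z$ is replaced by $Z'$, Lemma 2.1(b) allows $b=e^{2v}|Z-Z'|$ in (8). Hence each $V_t$ changes by at most $e^{3v}|Z-Z'|$ in Hilbert–Schmidt norm.

Let $\zeta$ be an independent standard normal, let $s_j^2=\operatorname{Var}Z_j$, and put
$$Z^{(j)}=Z+(s_j\zeta-Z_j)\,\Sigma_Ze_j/s_j^2.$$
This vector has the law of $Z$, has $j$th coordinate $s_j\zeta$, and is independent of $Z_j$. Since $\mathbb P(|Z_j|\le1)\ge1/2$,
$$\mathbb E\big[w_j^k(Z)^2;\ |Z_j|>1\big]\le2\,\mathbb E\big[w_j^k(Z^{(j)})^2;\ |s_j\zeta|>1,\ |Z_j|\le1\big].$$
On the last event, $\zeta^2>1/(6\delta)$ and $|Z^{(j)}-Z|\le24|\zeta|$. Apply Lemma 3.1 for fixed $(Z,\zeta)$, with $\kappa=24e^{3v}|\zeta|$. Then
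$$\sum_{j\in T}\mathbb E\big[(w_j^k)^2\gamma_j;\ |Z_j|>1\big]\le2v\,\mathbb E\Big[(e^{4v}|\zeta|)^{2r};\ \zeta^2>\tfrac1{6\delta}\Big]\le e^{Cvr-1/(24\delta)}.\tag{10}$$
For small $c_0$ this is at most $4^{-r}e^{-\ell}$.

Finally, $e^{-\ell}=\delta^{2r}$. Inserting (9) and (10) in (7) gives $\sqrt{\mathcal I}\le2(3\delta v)^r+2\delta^r$, which proves the theorem. ∎

The power $2r$ cannot be improved. On a path of length $r$ with weights $\delta/2$, take $f_j$ constant in the interior and the identity at the ends. Then $\mathcal I\ge(c\delta)^{2r}$.

Edges, on the other hand, remain visible. Let $\alpha_j=\mathbb E|\mathbb E[X_j|Y_j]|$ and $u_j=\operatorname{sign}\mathbb E[X_j|Y_j]$. The Hermite expansion gives $\operatorname{Cov}(u_i,u_j)=-\alpha_i\alpha_jB_{ij}+O(\delta^2)$. It also gives $\operatorname{Var}\mathbb E[u_j|X_{-j}]\le1-1/\Sigma_{jj}\le2\delta^2$. The law of total covariance and Pinsker's inequality now yield
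$$\sqrt{2I(Y_i;Y_j\mid Y_S)}\ge\alpha_i\alpha_j|B_{ij}|-C\delta^2.$$
For a non-edge, Theorem 3.2 bounds the left side by $C\delta^2\log^6(1/\delta)$. Up to logarithms, this is the separation found for precision entries in [11], now for conditional dependence itself and in any dimension.

## 4. Attractive models at every coupling strength

Call the model *attractive* if $J=-B$ is entrywise nonnegative, possibly after changing the signs of some coordinates. The three graph examples of [11] are attractive, as is every model on a tree. For attractive models, $\|B\|<1$ is equivalent to positive definiteness, by the Perron–Frobenius theorem.

We use the two-copy cluster representation of Chayes, Machta and Redner [4]; see also [14]. Related uses of positivity for the random field Ising model appear in [1, 8]. The extra ingredient here is that each copy is unconditionally Gaussian.

In the setting of (1), let $X'$ be a conditionally independent copy of $X$ given $Y_T$, and put $D=X-X'$. Given both copies, open each edge $jk$ independently with probability $1-\exp(-(J_{jk}D_jD_k)_+)$. Let $\mathcal C$ be the open cluster of $i$. Write $i\leftrightarrow F$ if $\mathcal C$ meets $F$.

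**Lemma 4.1.** *For any signs of $J$, and conditionally on $Y_T$ and the open edges, exchanging $X$ and $X'$ on a cluster preserves their law. Moreover,*
$$\beta(X_i;X_F\mid Y_T)\le\mathbb P(i\leftrightarrow F),\qquad\mathcal I\le11\chi\sqrt{\mathbb P(i\leftrightarrow F)}.$$

*Proof.* Given $Y_T$, the law of $X$ is proportional to $\prod_{jk}e^{J_{jk}x_jx_k}\prod_j\nu_j(dx_j)$. Here $\nu_j$ is the standard normal law, conditioned on the value of $f_j$ when $j\in T$.

Write $t=J_{jk}D_jD_k$. In the joint law, the edge $jk$ contributes a function of $X+X'$, multiplied by $e^{-|t|/2}$ if it is closed and by $2\sinh(t_+/2)$ if it is open. An exchange on a cluster preserves all these factors, as well as $\prod_j\nu_j\otimes\nu_j$.

Exchange on $\mathcal C$. Unless $i\leftrightarrow F$, this turns $(X_i,X_F,Y_T)$ into $(X_i',X_F,Y_T)$, which has the conditionally independent law. This bounds $\beta$.

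Next, $\mathcal I=\mathbb E\log\lambda$ with $\lambda=p(X_i|X_F,Y_T)/p(X_i|Y_T)$. The numerator is at most $1$, being a mixture of unit-variance normal densities. By Jensen's inequality,
$$\mathbb E\sqrt\lambda\le\mathbb E\int\sqrt{p(x|Y_T)}\,dx\le(8\pi\chi)^{1/4}.$$
Thus $\mathbb E(\log\lambda)_+^2\le36\chi^{1/4}$. Also $\mathbb E(1-1/\lambda)_+=\beta$, so $\mathbb P(\lambda>2)\le2\beta$. Splitting at $\lambda=2$ gives $\mathcal I\le2\beta+6\chi^{1/8}\sqrt{2\beta}\le11\chi\sqrt\beta$. ∎

**Lemma 4.2.** *If $J\ge0$, then for every deterministic vertex set $U$ and every $m>0$,*
$$\mathbb P\Big(\sum_{j\in\mathcal C\cap U}|D_j|\ge m\Big)\le2\exp\Big(-\frac{m^2}{8\chi|U|}\Big).$$

*Proof.* Since $J\ge0$, the sign of $D$ is constant on each cluster. Averaging over exchanges gives, for $t>0$,
$$\mathbb Ee^{t\sum_UD_j}=\mathbb E\prod_{\text{clusters }\mathcal C'}\cosh\Big(t\sum_{\mathcal C'\cap U}|D_j|\Big)\ge\tfrac12\,\mathbb Ee^{t\sum_{\mathcal C\cap U}|D_j|}.$$
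Both copies have law $\mathcal N(0,\Sigma)$, so Cauchy–Schwarz bounds the left side by $e^{2t^2\chi|U|}$. Apply Markov's inequality with $t=m/(4\chi|U|)$. ∎

**Lemma 4.3.** *Suppose all degrees are at most $K$, and $r\ge2$. There are $C_1=C_K\chi$ and $c_1=c_K>0$ such that the following hold with probability at least $1-4\cdot2^{-r}$.*

*(a) Every connected set $H\ni i$ with $|H|\ge r$ has $\sum_HD_j^2\le C_1|H|$.*

*(b) If such a set is connected by open edges, then $\sum_H|D_j|\ge c_1|H|$.*

*Proof.* At most $K^{2n}$ subtrees with $n$ vertices contain $i$. For a fixed one, Cauchy–Schwarz gives
$$\mathbb Ee^{\sum D_j^2/(16\chi)}\le\mathbb Ee^{\sum X_j^2/(4\chi)}\le2^{n/2}.$$
So (a) fails for some set of size $n$ with probability at most $2^{-n}$, if $C_K$ is large.

Now root the tree at $i$, and write $j^-$ for the parent of $j$. If $\sum|D_j|<c_1n$, then given $D$ the tree is open with probability at most
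$$\prod_{j\ne i}|D_j|\prod_{j\ne i}|D_{j^-}|\le(2c_1)^{n-1}(2Kc_1)^{n-1},$$
by the arithmetic–geometric mean inequality. For small $c_1$, (b) also fails at size $n$ with probability at most $2^{-n}$. Sum over $n\ge r$. ∎

**Theorem 4.4.** *Suppose the model is attractive, $\|B\|\le\delta<1$, and every ball of radius $L\ge1$ in $G$ has at most $KL^2$ vertices. There is $\xi\le\exp(C_K\chi^3)$ such that, for all Borel $f_j$ and all disjoint $A,F,S$,*
$$I(Y_A;Y_F\mid Y_S)\le30\chi|A|\,e^{-\operatorname{dist}(A,F)/\xi}.$$

*Proof.* We show that a long cluster is unlikely whether it is thick or thin. Let $R\ge1$ and an integer $L\ge2$ be chosen below, and suppose $r\ge L$.

If $i\leftrightarrow F$, consider the first $r$ steps of a shortest open path to $F$. Cover them by balls of radius $L$ centered at every $L$th vertex, starting at $i$. Their union $U$ has $|U|\le2KLr$. It belongs to a deterministic family of at most $(KL^2)^{r/L}$ sets.

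Fix $U$ in this family. Let $H_t$ be the vertices at distance $t$ from $i$ in the open subgraph on $U$, and let $H=\bigcup_tH_t$. For the covering just described, $H_r\ne\emptyset$. We bound the probability that $H_r\ne\emptyset$ and the conclusions of Lemma 4.3 hold.

If $|H|>Rr$, then $\sum_H|D_j|\ge c_1Rr$. By Lemma 4.2 this has probability at most $2\exp(-c_1^2R^2r/(16\chi KL))$.

Suppose instead that $|H|\le Rr$. Put
$$h_t=\sum_{j\in H_t}\ \sum_{k\in U\setminus(H_0\cup\dots\cup H_t)}J_{jk}|D_jD_k|.$$
The set $\overline H$ consisting of $H$ and its neighbors is connected and has at most $KRr$ vertices. Hence
$$\sum_th_t\le\|J\|\sum_{\overline H}D_j^2\le C_1KRr.$$
At least $r/2$ of the indices $t<r$ therefore have $h_t\le h:=2C_1KR$.

Condition on $D$ and reveal the sets $H_t$ in order. Given the past, $h_t$ is known, and $H_{t+1}$ is empty with probability at least $e^{-h_t}$. The probability of surviving $r/2$ steps with $h_t\le h$ is thus at most $\exp(-e^{-h}r/2)$.

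Summing over $U$ gives
$$\mathbb P(i\leftrightarrow F)\le4\cdot2^{-r}+(KL^2)^{r/L}\Big[2\exp\Big(-\frac{c_1^2R^2}{16\chi K}\frac rL\Big)+\exp\Big(-\frac{Le^{-h}}2\frac rL\Big)\Big].$$
Take $L=\lceil e^{2h}\rceil$, so that $\log(KL^2)=O_K(\chi R)$. If $R$ is a large enough multiple of $\chi^2$, both $c_1^2R^2/(16\chi K)$ and $Le^{-h}/2$ exceed $1+\log(KL^2)$. Then $\mathbb P(i\leftrightarrow F)\le7e^{-r/L}$, which is also true for $r<L$. Lemma 4.1 completes the proof, with $\xi=2L$. ∎

## 5. Applications to specific graphs

The first two examples use a tree of depth $r\ge2$ in which each non-leaf has $b$ children. The root is standard normal, and a child $k$ of $j$ has $X_k=\theta X_j+\sqrt{1-\theta^2}N_k$. Put $\lambda=\theta\sqrt b\le1$ and $a=\lambda/(1+\lambda^2)$.

Scale the precision to unit diagonal. Then $J$ acts on radial vectors as a tridiagonal matrix with off-diagonal entries $a$, except that the first and last are at most $\sqrt2a$. Its Perron vector is radial, so testing against $(2^{-1/2},1,\dots,1,2^{-1/2})$ gives
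$$\|B\|\le2\lambda/(1+\lambda^2).\tag{11}$$

### 5.1. Chain graph

*On a chain, the largest possible range of conditional dependence has order $\chi/\log\chi$ as $\chi\to\infty$.*

For the upper bound, let $U$ be the segment joining vertices $i,j$ at distance $r$, and put $m^2=(\log\chi)/32$. By Lemma 4.2, the probability that $U$ is open and $\sum_U|D_k|\ge mr$ is at most $2e^{-m^2r/(16\chi)}$. If $\sum_U|D_k|<mr$, at least $r/2$ edges have $|D|\le4m$ at both ends. Each of these is closed with probability at least $\chi^{-1/2}$. Hence
$$\beta(Y_i;Y_j\mid Y_S)\le3\exp(-cr\log\chi/\chi).$$

For the lower bound, take $b=1$ and $\theta=1-\eta$. By (11) we may take $\chi\asymp\eta^{-2}$. Let $r=\lfloor c\eta^{-2}/\log(1/\eta)\rfloor$. Observe the endpoints exactly, and the interior $S$ modulo $\omega=C\sqrt{\eta\log(1/\eta)}$.

With probability $1-o(1)$, every increment is smaller than $\omega/2$ in absolute value. The interior increments can then be recovered. So $|X_r-X_0-\Psi(Y_S)|<\omega$ for a fixed function $\Psi$.

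However, adding $2\omega$ to every coordinate leaves $Y_S$ unchanged. It changes the law of $X$ by relative entropy at most $2\omega^2(1+r\eta)$, hence by total variation at most $1/4$ for small $c$. No randomized function of $Y_S$ can therefore be within $\omega$ of $X_0$ with probability above $5/8$. Under $P^\perp$, the variable $X_r-\Psi(Y_S)$ is such a function. Thus $\beta\ge1/4$ for small $\eta$.

The correlations of $X$ in this example decay on the much shorter scale $\sqrt\chi$.

### 5.2. Tree graph

*For every $\delta>\sqrt3/2$, there are attractive models of bounded degree with $\|B\|\le\delta$ in which conditional dependence does not decay.*

By (11), we can choose $\lambda$ with $3\lambda^2>1$. Observe the root and leaves exactly, and square all other variables. Fix a small $\alpha>0$.

We construct messages $m_k$ from the leaves upward, using the observations in the subtree of $k$ and independent noise. We require that $(X_k,m_k)$ have a symmetric law, with
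$$\mathbb Em_k^2=1,\qquad\mathbb E[m_kX_k]=\alpha,\qquad\|m_k\|_4\le4/\alpha.\tag{12}$$
At a leaf, take $\alpha X_k$ plus normal noise.

Suppose the children of $j$ have such messages, and put $H_j=b^{-1/2}\sum_km_k$. The Hermite expansion gives $\mathbb E[m_k|X_j]=\theta\alpha X_j+O(\theta^2)$ and $\mathbb E[m_k^2|X_j]=1+O_\alpha(\theta)$ in $L^2$. By Lyapunov's central limit theorem, $(X_j,H_j)$ converges in law to $(X_j,\lambda\alpha X_j+N)$ as $b\to\infty$, uniformly under (12).

Let $m=|X_j|\tanh(\lambda\alpha|X_j|H_j)$. In the limiting model, this is the conditional mean of $X_j$ given $(|X_j|,H_j)$. There, as $\alpha\to0$,
$$\mathbb E[mX_j]=\mathbb Em^2\sim\lambda^2\alpha^2\,\mathbb EX_j^4=3\lambda^2\alpha^2.$$
For small $\alpha$ and then large fixed $b$, both $\|m\|_2$ and $\mathbb E[mX_j]/\|m\|_2$ exceed $\alpha$. Since $|m|\le|X_j|$, a linear combination of $m$ and normal noise satisfies (12).

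Thus at the root $o$, the quantity $\mathbb E[\operatorname{sign}(X_o)\operatorname{sign}(H_o)]$ is bounded below independently of the depth. Under $P^\perp$ it is zero, because the sign of $X_o$ is uniform given the squares. So $\beta$ between the root and the leaves stays bounded away from zero.

### 5.3. Grid graph

*Without attraction, Theorem 4.4 fails even for the single function $f(x)=x^2$.* The construction adapts the mechanism of [12, Section 3].

Take two $n\times n$ grids. Join their lower left corners by an edge $e_1$ and their upper right corners by an edge $e_2$. Put independent standard normals $\zeta_u$ at the vertices. For each edge $e=uv$, add two variables
$$W_e^\pm=\zeta_u\pm\zeta_v+\epsilon N_e^\pm,$$
with independent standard normal $N_e^\pm$. Let $X=(\zeta,W)$.

The terms $\zeta_u\zeta_v$ cancel in the log density. So $G$ is bipartite, and it has quadratic growth. The scaled precision is at least $c\epsilon^2I$, and the spectrum of $B$ is symmetric. Hence $\|B\|\le1-c\epsilon^2$ for every $n$.

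Let $A$ and $F$ index $W_{e_1}^\pm$ and $W_{e_2}^\pm$, and let $S$ contain all other variables. We claim that, uniformly in $n$,
$$I(Y_A;Y_F\mid Y_S)\ge\log2-o(1)\qquad(\epsilon\to0).\tag{13}$$

Put $\sigma_u=\operatorname{sign}\zeta_u$ and $\tau_e=\operatorname{sign}(|W_e^+|-|W_e^-|)$. Call $e=uv$ bad if $\tau_e\ne\sigma_u\sigma_v$. This has probability $p=o(1)$, independently for disjoint edges. In each grid, choose signs $\hat\sigma$ maximizing the number of edges with $\hat\sigma_u\hat\sigma_v=\tau_e$.

Suppose $\hat\sigma\sigma$ differs at the two marked corners of a grid. Then it changes across every edge of some minimal cut separating them. At least half of that cut is bad, since otherwise flipping one side would improve $\hat\sigma$.

By planar duality, there are at most $2k3^k$ such cuts with $k$ edges. Any $k/2$ grid edges include $k/14$ disjoint ones. The failure probability is therefore at most $\sum_k2k6^kp^{k/14}=o(1)$.

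It follows that $\tau_{e_1}\tau_{e_2}$ agrees with a function of $Y_S$ with probability $1-o(1)$. Reversing all signs in one grid shows that $\tau_{e_1}$ is uniform given $Y_S$. Fano's inequality gives (13).

The covariance of $Y$ is the entrywise square $2\Sigma\circ\Sigma$. It vanishes beyond graph distance two. For fixed $\epsilon$, its condition number is bounded independently of $n$, by the Schur product theorem. A Neumann series then shows that the precision entries between $A$ and $F$ are exponentially small in $n$. At strong coupling, small precision entries therefore need not indicate approximate conditional independence.

## 6. Conclusion

Under a small operator norm alone, every diagonal transformation of a normal vector is approximately Markov with respect to the original graph. For attractive models in two dimensions, conditional dependence remains local at every coupling strength.

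These bounds also justify sparse approximations of the whole distribution. Order the variables, and condition each one only on its predecessors at distance less than $r$. The relative entropy of the law of $Y$ with respect to this approximation is a sum of $d$ conditional mutual informations of the kind bounded above. In the setting of Theorem 4.4, it is at most $\epsilon$ once $r\ge\xi\log(30\chi d/\epsilon)$.

Two questions remain. First, Theorem 3.2 gives the correct power of $\delta$ at each distance, but its bound does not tend to zero as $r\to\infty$ with $\delta$ fixed. We do not know whether such decay holds below a universal threshold; by Section 5.2, any such threshold is at most $\sqrt3/2$. Second, we do not know whether Theorem 4.4 extends to three-dimensional grids.

## References

1. M. Aizenman, M. Harel and R. Peled. Exponential decay of correlations in the 2D random field Ising model. *J. Stat. Phys.* 180, 2020.
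2. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
3. R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276, 2019.
4. L. Chayes, J. Machta and O. Redner. Graphical representations for Ising systems in external fields. *J. Stat. Phys.* 93, 1998.
5. F. Han, H. Qiu, H. Liu and B. Caffo. On the impact of dimension reduction on graphical structures. arXiv:1404.7547.
6. B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74, 1994.
7. A. D. Kim, T. H. Yang and J. Y. Lee. High-temperature Gibbs states are uniformly Markovian and trivial. arXiv:2611.26626.
8. F. Krzakala, F. Ricci-Tersenghi and L. Zdeborová. Elusive spin-glass phase in the random field Ising model. *Phys. Rev. Lett.* 104, 2010.
9. C. Külske and A. A. Opoku. The posterior metric and the goodness of Gibbsianness for transforms of Gibbs measures. *Electron. J. Probab.* 13, 2008.
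10. H. Liu, J. Lafferty and L. Wasserman. The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* 10, 2009.
11. R. E. Morrison, R. Baptista and E. L. Basor. Diagonal nonlinear transformations preserve structure in covariance and precision matrices. arXiv:2107.04136.
12. P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. arXiv:1401.6450.
13. U. Shah, M. Lladser and R. Morrison. Conditional independence estimates for the generalized nonparanormal. arXiv:2508.11050.
14. S. Sheffield. Random surfaces. *Astérisque* 304, 2005.
15. I. Tal and A. Vardy. How to construct polar codes. *IEEE Trans. Inform. Theory* 59, 2013.
16. Y. Zhang and S. Gopalakrishnan. Conditional mutual information and information-theoretic phases of decohered Gibbs states. *Phys. Rev. Lett.* 135, 160401, 2025.
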